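# Decision Making Under Interval Probabilities When Only Independent Decisions Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yager and Kreinovich derived a formula for the value of a decision when the probabilities of different situations are only known to lie in given intervals. They assumed that values add up for *any* two decisions. In this paper, we assume this only for *independent* decisions. We show that the same formula is forced, provided that the value does not depend on how the situations are listed and lies in the range of possible expected benefits. Continuity is not needed. Moreover, if additivity holds only within $\varepsilon$, and the range condition only within some bounded error, then the value is within $5\varepsilon$ of the formula, and within $\varepsilon$ when no interval is degenerate. Under these assumptions, both constants are best possible. We also describe all the operations that arise when the range condition is replaced by monotonicity and correct evaluation of sure benefits.

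## 1 Introduction to the Problem

**Decision making under interval probabilities.** Suppose that a decision brings the benefit $c_j$ in the $j$-th of $n$ situations, and that the probability of this situation lies in an interval $\mathbf p_j=[p_j^-,p_j^+]$. To compare decisions, we need to summarize these data by one number $C(\mathbf p;c)$.

**What is known.** Yager and Kreinovich [13] listed six requirements on $C$. From these requirements and continuity, they derived the formula

$$C^*(\mathbf p;c)=\sum_j\widetilde p_jc_j,\qquad \widetilde p_j=p_j^-+\frac{1-\Sigma^-}{\Sigma^+-\Sigma^-}\,(p_j^+-p_j^-), \tag{1}$$

where $\Sigma^\pm=\sum_jp_j^\pm$. (When $\Sigma^-=\Sigma^+$, we take $\widetilde p_j=p_j^-$.) Their argument rests on *full additivity*:

$$C(\mathbf p;c+c')=C(\mathbf p;c)+C(\mathbf p;c')\quad\text{for all }c,c'. \tag{2}$$

Together with continuity, this says that $C$ is linear in the benefits, so only the weights remain to be found.

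**Example: insurance.** In [13], requirement (2) is motivated by decisions whose benefits do not interact. However, it also covers a crop together with an insurance policy on this crop. A cautious farmer may well value this pair above the sum of the values of its parts. Additivity is much easier to accept when the two benefits depend on unrelated events. Even then, we can hardly expect it to hold exactly.

**The resulting questions.** Does (1) still follow if only independent decisions add up? What if they add up only approximately? The answer is not obvious, since linearity no longer comes for free: for exact probabilities, the nonlinear expression $-\ln\sum_jp_je^{-c_j}$ is already additive for independent decisions.

We show that, under natural side conditions, (1) remains the only possibility. We also find the exact constants by which a violation of additivity controls the deviation from (1).

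## 2 Towards a Formalization of the Problem

By a *table*, we mean a finite list of rows $\langle\mathbf p_j,c_j\rangle$ with $\mathbf p_j\subseteq[0,1]$, $c_j\in\mathbb R$, and $\Sigma^-\le1\le\Sigma^+$. A probability distribution $p$ is *compatible* with the table if $p_j\in\mathbf p_j$ for all $j$. An interval is *degenerate* if it is a single point.

The first two of the following properties are assumed throughout. The others appear in different combinations.

1. The way we list the situations should not matter.

   **(I)** The value $C$ is unchanged if we permute the rows, delete a row with the interval $[0,0]$, or merge two rows $\langle\mathbf p_1,z\rangle$, $\langle\mathbf p_2,z\rangle$ into $\langle[p_1^-+p_2^-,\,p_1^++p_2^+],z\rangle$. Merging is only considered when $p_1^++p_2^+\le1$.

2. Consider two independent sources of uncertainty, described by tables $(\mathbf p;c)$ and $(\mathbf q;c')$. The joint situation $(j,k)$ has the interval probability $[p_j^-q_k^-,\,p_j^+q_k^+]$. We denote the list of these intervals by $\mathbf p\otimes\mathbf q$. For a given $\varepsilon\ge0$, we require:

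   **(A$_\varepsilon$)** For all such pairs of tables,
   $$\big|C(\mathbf p\otimes\mathbf q;(c_j+c'_k)_{j,k})-C(\mathbf p\otimes\mathbf q;(c_j)_{j,k})-C(\mathbf p\otimes\mathbf q;(c'_k)_{j,k})\big|\le\varepsilon.$$

   All three terms use the same intervals, so (A$_0$) is a special case of (2).

3. An average of possible expected benefits should stay within their range.

   **(R)** $C$ lies between the minimum and the maximum of $\sum_jp_jc_j$ over compatible $p$.

4. If all the rows with non-degenerate intervals have the same benefit, then $\sum_jp_jc_j$ is the same for all compatible $p$. In the terminology of [13], the uncertainty is then fictitious.

   **(F)** On such tables, $C$ equals this common expected benefit.

5. Larger benefits should not be worse.

   **(M)** If $c_j\le c'_j$ for all $j$, then $C(\mathbf p;c)\le C(\mathbf p;c')$.

6. A sure benefit should be taken at face value.

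   **(N)** If $c_j=z$ for all $j$, then $C=z$.

Note that (R) implies (F), and (F) implies (N).

## 3 Definitions and the Main Results

**Definition 1.**

- *An operation is an arbitrary real-valued function on tables. It is continuous if it is continuous for each fixed number of rows.*
- *One of the conditions* (R), (F), (M), (N) *holds up to a bounded error if there is a constant $B$ such that its equalities or inequalities are never violated by more than $B$.*

**Proposition 1.** *The operation $C^*$ is continuous and satisfies* (I), (A$_0$), (R), (F), (M), *and* (N).

**Proof:** The fraction in (1) lies in $[0,1]$, and the weights add up to 1. So $\widetilde p$ is compatible, which gives (R), (F), (M), and (N). Linearity gives (A$_0$). Merging preserves $\Sigma^\pm$ and adds the corresponding weights, which gives (I). Continuity is only in question where $\Sigma^-=\Sigma^+$, and there it holds because the fraction is bounded and the widths tend to 0. ∎

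**Theorem 1.** *Let an operation $C$ satisfy* (I) *and* (A$_0$).

(a) *If $C$ satisfies* (R), *then $C=C^*$.*

(b) *If $C$ is continuous and satisfies* (F), *then $C=C^*$.*

(c) *If $C$ satisfies* (F) *and* (M), *then $C=C^*$ on all tables with $\Sigma^->0$.*

**Theorem 2.** *Let an operation $C$ satisfy* (I) *and* (A$_\varepsilon$), *and let* (R) *hold up to a bounded error. Then*

$$|C-C^*|\le\begin{cases}5\varepsilon&\text{on every table,}\\ \varepsilon&\text{on every table without degenerate intervals.}\end{cases} \tag{3}$$

*If, instead of* (R), *the conditions* (F) *and* (M) *hold up to a bounded error, then* (3) *holds on tables with $\Sigma^->0$. In both statements, neither of the constants $5$ and $1$ can be decreased.*

*Comments.*

- Theorem 1(b) contains the theorem of [13]; see Section 4.1.
- The bounds (3) do not depend on the number of situations, on $\Sigma^\pm$, on the size of the benefits, or on $B$.
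- Our extremal example uses the allowed bounded error. We do not claim that the constants remain optimal when the side conditions hold exactly.

**Examples.** None of the three conditions in Theorem 1(a) can be omitted:

- the smallest possible expected benefit satisfies (I) and (R);
- the expected benefit under the compatible distribution of maximum entropy satisfies (A$_0$) and (R);
- the operation $\sum_jp_j^+c_j/\Sigma^+$ satisfies (I) and (A$_0$).

**What if we allow caution?** Conditions (R) and (F) make the decision maker neutral to risk whenever the probabilities are known. To describe what happens without them, let $P$, $Q$, and $W$ denote the distributions of the benefit $c_j$ under the respective weights

$$\frac{p_j^-}{\Sigma^-},\qquad\frac{p_j^+}{\Sigma^+},\qquad\frac{p_j^+-p_j^-}{\Sigma^+-\Sigma^-},$$

whenever the denominator is positive. Let $m(P)$ be the mean of $P$, and let

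$$K_t(P)=\frac1t\ln\int e^{tz}\,dP(z).$$

We put $K_0=m$, and let $K_{-\infty}$ and $K_{+\infty}$ be the smallest and the largest point of the support.

**Definition 2.** *We call $C$ a mixture operation if, for each value of $(\Sigma^-,\Sigma^+)$, it has the following form, with parameters that may depend on this value.*

- *If $0<\Sigma^-<\Sigma^+$, then*
$$C=\int K_t(P)\,d\mu(t)+\int K_t(Q)\,d\nu(t)+\gamma\,m(W). \tag{4}$$
*Here $\mu$ and $\nu$ are non-negative Borel measures on $[-\infty,\infty]$, $\nu(\{0\})=0$, $\gamma\ge0$, and $\gamma$ and the two total masses add up to $1$.*
- *If $\Sigma^-=0$ or $\Sigma^-=\Sigma^+$, then $C=\int K_t(Q)\,d\nu(t)$ for a Borel probability measure $\nu$ on $[-\infty,\infty]$.*

**Theorem 3.** *An operation satisfies* (I), (A$_0$), (M), *and* (N) *if and only if it is a mixture operation. Its parameters are then unique. If $C$ satisfies* (I) *and* (A$_\varepsilon$), *and* (M) *and* (N) *hold up to a bounded error, then* (3) *holds with some mixture operation in place of $C^*$.*

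*Comments.*

- In (4), an attitude to risk can be attached to the lower and to the upper probabilities. The distribution $W$ given by the widths enters only through its mean.
- Formula (1) corresponds to $\nu=0$, $\gamma=1-\Sigma^-$, and $\mu$ concentrated at 0.
- The restriction $\Sigma^->0$ in Theorems 1(c) and 2 is necessary. The operation equal to $K_{-\infty}(Q)$ for $\Sigma^-=0$, and to $C^*$ otherwise, satisfies (I), (A$_0$), (F), and (M).
- The proofs are given in Appendices 1–4.

## 4 Relation with Other Approaches

### 4.1 The theorem of Yager and Kreinovich

**A remark on its domain.** Besides (2) and continuity, [13] assumes symmetry, merging, the bounds $\min c_j\le C\le\max c_j$, the expected value formula for exact probabilities, and the same formula for two situations one of which has an exact probability.

The proof in [13] uses the interval $[0,\Sigma^+-\Sigma^-]$, so it needs upper endpoints larger than 1 to be allowed. This matters. If all the intervals, merged ones included, must stay within $[0,1]$, then these requirements are also satisfied by the weights

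$$\alpha p_j^-+\frac{1-\alpha\Sigma^-}{\Sigma^+-\Sigma^-}\,(p_j^+-p_j^-),\qquad\alpha=\frac1{\max(1,\Sigma^+-\Sigma^-)}.$$

Indeed, these weights are non-negative and continuous, sum to 1, and add under merging. They agree with (1) when $\Sigma^+-\Sigma^-\le1$, which covers both expected value requirements. Yet for the intervals $[\frac12,\frac12],[0,1],[0,1]$, the first weight is $\frac14$. This is why we state (F) for any number of rows. Our proofs never leave $[0,1]$.

**How it follows from Theorem 1.** Allow upper endpoints larger than 1, and assume the requirements of [13]. Increase by $d$ the benefit of a row with the interval $[p,p]$. By (2), $C$ increases by the value of a table with benefit $d$ in this row and 0 elsewhere. Merging the other rows shows that this value is $pd$.

Together with (N), which follows from the bounds on $C$, this gives (F). It also lets us delete a row with the interval $[0,0]$, by changing its benefit and merging it with another row. So Theorem 1(b) gives $C=C^*$ on all tables, and splitting rows extends this equality to the larger domain.

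### 4.2 Proportional division

The weights (1) are also known as the *intersection probability*; Cuzzolin [3] gives geometric arguments in their favor. They divide the missing probability $1-\Sigma^-$ in proportion to the widths. Ju, Miyagawa, and Sakai [6] characterize proportional division rules, in a very general setting, by immunity to merging, splitting, and reallocation, using boundedness rather than continuity.

In both works, the unknown is a vector of weights from the start. In Theorem 1, the existence of weights is part of the conclusion.

### 4.3 Additive statistics and their stability

Functions of one distribution that are additive for independent sums are a classical subject [9]. Pomatto, Strack, and Tamuz [8] characterize the mean as the only monotone additive statistic of distributions with all moments finite. The work closest to ours is by Mu, Pomatto, Strack, and Tamuz [7], who show that the monotone additive statistics of bounded distributions are the mixtures of the $K_t$. Whitmeyer treats vector-valued risks [11] and monotonicity with respect to risk [12], again for a known distribution.

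Theorem 3 extends the theorem of [7] to interval probabilities, and Appendix 4 uses that theorem. In particular, the exact classification for $\Sigma^-=0$ or $\Sigma^-=\Sigma^+$ is essentially theirs. Appendices 1–3 do not use it.

The new difficulty is that a table determines a *pair* of distributions with a prescribed bound on their ratio. Repeating a decision can violate this bound. So the usual passage to many independent repetitions, which also underlies Hyers' stability theorem [5], is not directly available. (For real functions, stability on a restricted domain goes back to Skof [10].) We get around this by adding an auxiliary independent decision that brings the two distributions close together. The idea of an auxiliary independent summand appears in [7, 8], and our construction uses the almost invariant sets of Følner [4].

## Appendix 1: The Main Lemma

Let $\mathcal P$ be the set of finitely supported probability distributions on $\mathbb R$. We write convolution as multiplication, denote the unit mass at $z$ by $\delta_z$, and put $\delta=\delta_0$. Pairs $x=(P,Q)\in\mathcal P^2$ are multiplied coordinatewise. Let

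$$\rho(P,Q)=\max_{z:\,P(z)>0}\frac{P(z)}{Q(z)}\in[1,\infty].$$

Then $\rho(xy)\le\rho(x)\rho(y)$.

A real function $h$ on a commutative semigroup is *additive* if $h(xy)=h(x)+h(y)$. We use two standard facts.

- If $|G(xy)-G(x)-G(y)|\le\eta$ for all $x,y$, then $h(x)=\lim_k2^{-k}G(x^{2^k})$ exists, is additive, and satisfies $|G-h|\le\eta$. This is Hyers' argument [5].
- A solution of Cauchy's equation $f(s+t)=f(s)+f(t)$ that is continuous, monotone, or bounded on an interval is linear [1].

In all the appendices, we fix $a=\Sigma^-$ and $b=\Sigma^+$. When $0<a<b$, we put $r=b/a>1$ and $\theta=1/r$.

**Lemma.** *Let $C$ satisfy* (I) *and* (A$_\varepsilon$).

- *If $a=0$ or $a=b$, there is an additive $\psi$ on $\mathcal P$ with $|C-\psi(Q)|\le\varepsilon$.*
- *If $0<a<b$, there are additive $\varphi,\psi$ on $\mathcal P$ such that $|C-\varphi(P)-\psi(Q)|$ is at most $\varepsilon$ when $\rho(P,Q)<r$, and at most $5\varepsilon$ when $\rho(P,Q)=r$.*

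In the second case, we always have $\rho(P,Q)\le r$, and the inequality is strict if the table has no degenerate intervals.

**1.** Let us show that $C$ depends only on the measures $L=\sum_jp_j^-\delta_{c_j}$ and $U=\sum_jp_j^+\delta_{c_j}$.

By deleting and splitting rows, we can make every interval of the form $[s,s]$ or $[0,s]$ with $s>0$. For a given benefit $z$, the numbers $s$ of the first type add up to $L(z)$, and those of the second type to $U(z)-L(z)$. Two lists $(s_i)$ and $(t_k)$ with the same sum $\sigma>0$ can both be split into the list $(s_it_k/\sigma)$. So two tables with the same $L$ and $U$ have a common refinement, and by (I) they have the same value.

Conversely, all finitely supported measures $0\le L\le U$ with masses $a\le1\le b$ come from a table: cut each row $\langle[L(z),U(z)],z\rangle$ into $\lceil b\rceil$ equal rows.

**2.** Suppose that $a=0$ or $a=b$. Then $C=\Phi(Q)$ for a function $\Phi$ on $\mathcal P$. Represent $Q$ by a table with the sums $(a,b)$, and $Q'$ by a table with the sums $(a,1)$. Since $a\in\{0,1\}$, their product has the sums $(a,b)$. Thus $|\Phi(QQ')-\Phi(Q)-\Phi(Q')|\le\varepsilon$, and Hyers' argument proves the first part.

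From now on, let $0<a<b$. Then $C=\Phi(P,Q)$, where $\Phi$ is defined on all pairs with $\rho\le r$. We claim that

$$|\Phi(xy)-\Phi(x)-\Phi(y)|\le\varepsilon\quad\text{whenever }\rho(x)\rho(y)\le r. \tag{5}$$

Indeed, write $\rho(x)=r^s$ with $s\in[0,1]$. By part 1, $x$ comes from a table with the sums $(a^s,b^s)$, and $y$ from a table with the sums $(a^{1-s},b^{1-s})$. Their product has the sums $(a,b)$, and the three tables in (A$_\varepsilon$) correspond to $xy$, $x$, and $y$.

**3.** Let us prove the following *smoothing property*: for any $x_1,\dots,x_k\in\mathcal P^2$ and any $\sigma>1$, there is $y\in\mathcal P^2$ with $\rho(x_iy)\le\sigma$ for all $i$.

Let $x_i=(P_i,Q_i)$ and $A_i=P_i\prod_{j\ne i}Q_j$. The supports of the $A_i$ generate a subgroup of $\mathbb R$ that we can identify with some $\mathbb Z^d$. They all lie in some box $\Lambda_\ell=\{-\ell,\dots,\ell\}^d$. Let $S_N$ be the uniform distribution on $\Lambda_N$.

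The distribution $A_iS_N$ is supported in $\Lambda_{N+\ell}$, and each of its masses is at most $1/|\Lambda_N|$. Since $|\Lambda_{N+\ell}|/|\Lambda_N|\to1$, we have $A_iS_N\le\sigma S_{N+\ell}$ for large $N$. Take $y=(Q_1\cdots Q_kS_N,\;S_{N+\ell})$. Then $x_iy=(Q_iA_iS_N,\;Q_iS_{N+\ell})$, so $\rho(x_iy)\le\sigma$.

**4.** We now construct an additive function on the whole of $\mathcal P^2$. Call $y$ *admissible* for $x$ if $\rho(y)\le\sqrt r$ and $\rho(xy)\le\sqrt r$. Such a $y$ exists by part 3, applied to $x$ and $(\delta,\delta)$.

If $y$ and $y'$ are both admissible, then by (5) both $\Phi(xy)+\Phi(y')$ and $\Phi(xy')+\Phi(y)$ are within $\varepsilon$ of $\Phi(xyy')$. So the difference $\Phi(xy)-\Phi(y)$ varies by at most $2\varepsilon$ over admissible $y$. Let $G(x)$ be one of its values.

Given $x$ and $x'$, choose $y$ for which $y$, $x'y$, and $xx'y$ all have $\rho\le\sqrt r$. The identity

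$$\Phi(xx'y)-\Phi(y)=[\Phi(xx'y)-\Phi(x'y)]+[\Phi(x'y)-\Phi(y)]$$

gives $|G(xx')-G(x)-G(x')|\le6\varepsilon$. By Hyers' argument, there is an additive $h$ on $\mathcal P^2$ within $6\varepsilon$ of $G$. Hence

$$|\Phi(xy)-\Phi(y)-h(x)|\le8\varepsilon\quad\text{for every }y\text{ admissible for }x. \tag{6}$$

We have $h(P,Q)=\varphi(P)+\psi(Q)$, where $\varphi(P)=h(P,\delta)$ and $\psi(Q)=h(\delta,Q)$ are additive.

**5.** Let $\rho(x)<r$. For a given $k$, choose $y$ with

$$\rho(x^iy)\le\min\big(\sqrt r,\;r/\rho(x)\big),\qquad i=0,\dots,k.$$

Applying (5) to $x$ and $x^iy$ and summing over $i<k$, we get

$$|\Phi(x^ky)-\Phi(y)-k\Phi(x)|\le k\varepsilon.$$

Since $y$ is admissible for $x^k$, (6) gives $k|\Phi(x)-h(x)|\le(k+8)\varepsilon$. Letting $k\to\infty$, we obtain $|\Phi(x)-h(x)|\le\varepsilon$.

**6.** Finally, let $\rho(P,Q)=r$, and put $R=(P+Q)/2$. The numbers

$$\rho(P,R)=\frac{2r}{1+r},\qquad\rho(R,Q)=\frac{1+r}2$$

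are both smaller than $r$, and their product is $r$. So (5) applies to both sides of the identity $(P,Q)(R,R)=(P,R)(R,Q)$. For $E=\Phi-h$, this gives

$$|E(P,Q)+E(R,R)-E(P,R)-E(R,Q)|\le2\varepsilon.$$

By part 5, each of the last three terms is at most $\varepsilon$ in absolute value. Thus $|E(P,Q)|\le5\varepsilon$. ∎

**Two observations for later use.** Let $0<a<b$. The pairs with $\rho\le r$ are exactly those with $Q=\theta P+(1-\theta)W$, where $P,W\in\mathcal P$ are arbitrary. In these terms,

$$C^*=a\,m(P)+(1-a)\,m(W). \tag{7}$$

(For $a=0$ or $a=b$, we have $C^*=m(Q)$.)

Next, fix an integer $N\ge1/(r-1)$, and join $P$ to $\delta_z$ by the chain

$$R_i=\Big(1-\frac i{2N}\Big)P+\frac i{2N}\,\delta_z,\qquad i=0,\dots,2N. \tag{8}$$

Comparing coefficients, we see that $R_i\le rR_{i+1}$ for $i<N$, and $R_{i+1}\le rR_i$ for $i\ge N$.

## Appendix 2: Proof of Theorem 1(a) and of Theorem 2 for the Range Condition

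Theorem 1(a) is the case $\varepsilon=0$ of Theorem 2. By the Lemma, to prove (3) it suffices to show that the additive approximation to $C$ equals $C^*$.

**1.** Let (R) hold with error $B$. Put $B'=B+5\varepsilon$ and $d(Q,z)=\int|t-z|\,dQ(t)$. For every compatible $p$ and every $z$, we have $|\sum_jp_jc_j-z|\le b\,d(Q,z)$. So, for $0<a<b$,

$$|\varphi(P)+\psi(Q)-z|\le b\,d(Q,z)+B'\quad\text{whenever }\rho(P,Q)\le r. \tag{9}$$

For each $R\in\mathcal P$, the Cauchy–Schwarz inequality gives

$$d(R^k,k\,m(R))\le\sqrt{k\operatorname{Var}R}. \tag{10}$$

Put $P=Q=R^k$ and $z=k\,m(R)$ in (9), divide by $k$, and let $k\to\infty$. We get $\varphi+\psi=m$.

For $a=0$ or $a=b$, the same argument gives $\psi=m$, which settles these cases.

**2.** Let $0<a<b$. Substituting $\psi=m-\varphi$ into (9), we get

$$|\varphi(P)-\varphi(Q)|\le(b+1)\,d(Q,z)+B'\quad\text{whenever }\rho(P,Q)\le r.$$

Along the chain (8), we have $d(R_i,z)\le d(P,z)$. Summing along this chain, we obtain, for all $P$ and $z$,

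$$|\varphi(P)-\varphi(\delta_z)|\le2N\big((b+1)\,d(P,z)+B'\big). \tag{11}$$

For $P=\delta$, this shows that the additive function $z\mapsto\varphi(\delta_z)$ is bounded on $[0,1]$. So $\varphi(\delta_z)=\lambda z$ for some $\lambda$. For $P=R^k$ and $z=k\,m(R)$, inequalities (10) and (11) then give $\varphi(R)=\lambda\,m(R)$.

**3.** Therefore,

$$\varphi(P)+\psi(Q)=\lambda\,m(P)+(1-\lambda)\,m(Q)=\alpha\,m(P)+(1-\alpha)\,m(W)$$

for some constant $\alpha$. When $P=\delta_z$ and $W=\delta$, every compatible distribution has the expected benefit $az$. Thus $|\alpha z-az|\le B'$ for all $z$, and $\alpha=a$. By (7), this proves (3).

**4.** Let us show that the constants are optimal. For $x=(P,Q)$ with $\rho(x)\le r$, let $\tau(x)=P(z)/Q(z)$, where $z$ is the largest point of the support of $Q$. Then $\tau\le\rho$ and $\tau(xy)=\tau(x)\tau(y)$. If $\tau(x)\ne1$, then $Q$ has at least two support points. Define

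$$D(x)=\begin{cases}-1&\text{if }\tau(x)\le1,\\ 1&\text{if }1<\tau(x)<r,\\ 3&\text{if }\tau(x)=r\text{ and }Q\text{ has at least three support points},\\ 5&\text{if }\tau(x)=r\text{ and }Q\text{ has two support points}.\end{cases}$$

We claim that $|D(xy)-D(x)-D(y)|=1$ whenever $\rho(x)\rho(y)\le r$. Up to symmetry, there are three cases.

- Let $\tau(x)=r$. Then $\rho(y)=1$, so $\tau(y)=1$, $D(y)=-1$, and $\tau(xy)=r$. Convolution does not decrease the number of support points, so $D(xy)-D(x)\in\{0,-2\}$.
- Let $\tau(x),\tau(y)<r$ and $\tau(xy)=r$. Then $\tau(x),\tau(y)>1$, so $D(x)=D(y)=1$. A convolution of two distributions with at least two support points each has at least three. So $D(xy)=3$.
- Let all three values of $\tau$ be smaller than $r$. Then all three values of $D$ are $\pm1$. If $D(x)=D(y)$, then $D(xy)$ has this same value. Otherwise, $D(x)+D(y)=0$.

Put $C=C^*+\varepsilon D(P,Q)$ when $0<\Sigma^-<\Sigma^+$, and $C=C^*$ otherwise. This operation satisfies (I). It satisfies (A$_\varepsilon$), because the factors of a product table with $0<a<b$ always have $\rho(x)\rho(y)\le r$. Since $|C-C^*|\le5\varepsilon$, it satisfies (R), (F), and (M) up to a bounded error.

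On the table $(\langle[\frac12,\frac12],1\rangle,\langle[0,1],0\rangle)$, we have $C-C^*=5\varepsilon$. On the table $(\langle[\frac14,\frac34],1\rangle,\langle[\frac14,\frac34],0\rangle)$, we have $C-C^*=-\varepsilon$. This proves optimality in both statements of Theorem 2. ∎

## Appendix 3: Proof of Theorem 1(b)

For $a=b$, the claim is part of (F). A table with $a=0$ is a limit of tables with $p_j^-=\eta p_j^+$, as $\eta\to0$. So it suffices to consider $0<a<b$.

**1.** Apply the Lemma with $\varepsilon=0$ to the operation $C-C^*$. We get $C-C^*=\Phi(P,Q)=\varphi(P)+\psi(Q)$ with additive $\varphi$ and $\psi$. By (F),

$$\varphi(P)+\psi(\theta P+(1-\theta)\delta_z)=0\quad\text{for all }P\in\mathcal P,\ z\in\mathbb R. \tag{12}$$

We must show that $\varphi=\psi=0$.

For each $n$, both functions are continuous in the masses $q_j\ge0$ and the points $z_j$ of $P=\sum_{j=1}^nq_j\delta_{z_j}$. Indeed, $\varphi(R)-\varphi(R')=\Phi(R,R')-\Phi(R',R')$ whenever $R\le rR'$. Summing along (8) with $z=0$ expresses $\varphi(P)$ through finitely many values of $\Phi$. These are values of $C-C^*$ on tables with $(n+1)\lceil b\rceil$ rows that depend continuously on the $q_j$ and $z_j$. Finally, $\psi(P)=\Phi(P,P)-\varphi(P)$.

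**2.** Fix $A\in\mathcal P$. Put $w=A-\delta$ and $g(q)=\varphi(\delta+qw)$ for $q\in[0,1]$. Given $q,q'\ge0$ with $q+q'\le1$, there are $t,t'\ge0$ with $t+t'=q+q'$ and $tt'=\theta qq'$. Expanding both sides, we check that

$$\theta(\delta+tw)(\delta+t'w)+(1-\theta)\delta=(\delta+\theta qw)(\delta+\theta q'w).$$

Applying $\psi$ and using (12), we get $g(t)+g(t')=g(q)+g(q')$.

If we repeat this replacement, the sum of the two arguments stays fixed and their product tends to 0. Since $g$ is continuous and $g(0)=0$, we conclude that $g(q)+g(q')=g(q+q')$. Hence

$$\varphi(\delta+q(A-\delta))=q\,\varphi(A),\qquad 0\le q\le1. \tag{13}$$

**3.** For $A,A'\in\mathcal P$ and $0<q\le1$, we have

$$(\delta+q(A-\delta))(\delta+q(A'-\delta))=\delta+q(2-q)(V_q-\delta),$$

where

$$V_q=\frac{(1-q)(A+A')+qAA'}{2-q}\in\mathcal P.$$

By (13), $\varphi(A)+\varphi(A')=(2-q)\varphi(V_q)$. Letting $q\to0$, we get $\varphi(A)+\varphi(A')=2\varphi((A+A')/2)$. By continuity, $\varphi$ is affine. Also, $z\mapsto\varphi(\delta_z)$ is additive and continuous. Thus $\varphi=\lambda m$ for some $\lambda$.

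Put $\chi=\psi+\lambda r\,m$. This function is additive, and it is continuous in the sense of part 1. By (12) with $z=0$,

$$\chi(Q)=0\quad\text{whenever }Q(\{0\})\ge1-\theta. \tag{14}$$

**4.** Let us show that $\chi=0$. Fix a step $s>0$ and identify $s\mathbb Z$ with $\mathbb Z$. Let $\Delta$ be the simplex of distributions $Q=(q_0,\dots,q_n)$ on $\{0,\dots,n\}$. Let $\Omega\subset\Delta$ consist of those $Q$ for which all $q_j>0$ and the polynomial $f_Q(\zeta)=\sum_jq_j\zeta^j$ has no zeros on the unit circle. We claim that $\chi$ is locally constant on $\Omega$.

Let $Q\in\Omega$. On the unit circle, $1/f_Q$ has a Laurent expansion with real, absolutely summable coefficients. Truncating it, we get a finitely supported signed measure $S_0$ with $QS_0=\delta+e$, where the total variation $\|e\|$ is as small as we like. For $S_1=S_0+|e|/q_0$, we have $QS_1\ge\delta$, and the mass of $QS_1$ is at most $1+\|e\|(1+1/q_0)$.

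Let $J$ be the support of $S_1$. Add to $S_1$ a small positive mass at each point of $J$, and normalize the result to a signed measure $S$ of total mass 1. Then $T=QS$ is a probability distribution that is positive on all of $J+\{0,\dots,n\}$. If $\|e\|$ and the added masses are small enough, then $T(\{0\})>1-\theta$.

For every $Q'\in\Delta$, the measure $T'=Q'S$ has mass 1 and is supported in $J+\{0,\dots,n\}$. So, for $Q'$ close to $Q$, it is also a probability distribution with $T'(\{0\})>1-\theta$. The identity $QT'=Q'T$ and (14) now give $\chi(Q')=\chi(Q)$, as claimed.

**5.** The set $\Omega$ is semialgebraic, and a semialgebraic set has finitely many connected components [2]. So $\chi$ takes finitely many values on $\Omega$.

The set $\Omega$ is also dense in $\Delta$: if all $q_j>0$, then $f_Q(u\zeta)/f_Q(u)$ has no zeros on the unit circle for all but finitely many $u>0$. By continuity, $\chi$ takes finitely many values on the connected set $\Delta$. Hence $\chi=\chi(\delta)=0$ on $\Delta$.

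By additivity, $\chi$ vanishes on all distributions from $\mathcal P$ supported in $s\mathbb Z$. Since $s$ is arbitrary, this includes all those with rational support points. By continuity, $\chi=0$.

Thus $\varphi=\lambda m$ and $\psi=-\lambda r\,m$. Taking $P=\delta$ and $z=1$ in (12), we get $\lambda r(1-\theta)=0$. So $\lambda=0$. ∎

## Appendix 4: Proof of Theorem 3 and of the Remaining Parts of Theorems 1 and 2

Write $P\preceq P'$ if there are random variables $X\le X'$ with these distributions. This order is preserved by convolutions and by mixtures. We use the following result.

**Theorem** ([7], Theorem 1). *Let $f$ be an additive, $\preceq$-monotone function on the probability distributions with bounded support, with $f(\delta_z)=z$ for all $z$. Then $f=\int K_t\,d\mu(t)$ for a unique Borel probability measure $\mu$ on $[-\infty,\infty]$.*

**1.** It follows that every additive monotone $f$ on $\mathcal P$ equals $\int K_t\,d\mu$ for a unique finite measure $\mu\ge0$.

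Indeed, $f(\delta_z)=\kappa z$ with $\kappa\ge0$. By monotonicity, changing a finite-valued random variable by at most $\eta$ changes $f$ by at most $\kappa\eta$. If $\kappa=0$, then $f=0$. Otherwise, the formula $f(X)=\lim_kf(\lfloor kX\rfloor/k)$ extends $f$ to all bounded random variables. The extension is monotone and additive, so the quoted theorem applies to $f/\kappa$. The same approximation shows that a measure representing $f$ on $\mathcal P$ represents the extension, which gives uniqueness.

Note also that an additive $f$ is monotone as soon as $f(P)\le f(P')+\text{const}$ for all $P\preceq P'$. To see this, apply the inequality to $k$-th powers and divide by $k$.

**2.** Let $C$ satisfy (I) and (A$_\varepsilon$), and let (M) and (N) hold with error $B$. Put $B''=B+10\varepsilon$, and take the additive functions given by the Lemma.

Let $a=0$ or $a=b$. A coupling of $Q\preceq Q'$ represents these two distributions by benefits $c\le c'$ over the same intervals. So $\psi(Q)\le\psi(Q')+B''$, and part 1 gives $\psi=\int K_t\,d\nu$. By (N), applied to large sure benefits, $\nu$ has mass 1.

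Now let $0<a<b$, $P\preceq P'$, and $W\preceq W'$. Use rows of the type $[s,s]$ for a coupling of $P$ and $P'$, and rows of the type $[0,s]$ for a coupling of $W$ and $W'$. Then (M) gives

$$\varphi(P)+\psi(\theta P+(1-\theta)W)\le\varphi(P')+\psi(\theta P'+(1-\theta)W')+B''. \tag{15}$$

**3.** Let us show that $\psi$ is monotone. Fix an integer $n\ge1/(1-\theta)$; then $n\ge2$. For $Q\preceq Q'$, put $Q_i=((n-i)Q+iQ')/n$. For $0\le i<n$, apply (15) with

$$P=P'=\frac{(n-1-i)Q+iQ'}{n-1},$$

$$W=\frac{(1-\theta-\frac1n)P+\frac1nQ}{1-\theta},\qquad W'=\frac{(1-\theta-\frac1n)P+\frac1nQ'}{1-\theta}.$$

This gives $\psi(Q_i)\le\psi(Q_{i+1})+B''$. Hence $\psi(Q)\le\psi(Q')+nB''$. By part 1, after separating the atom at $t=0$, we can write

$$\psi=\beta m+\int K_t\,d\nu,\qquad\beta\ge0,\quad\nu(\{0\})=0.$$

**4.** Let $P\preceq P'$, and take $W=W'=(\delta_{-z}+\delta_z)/2$ in (15). Denote the two arguments of $\psi$ by $Q_z$ and $Q'_z$. For finite $t\ne0$,

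$$K_t(Q'_z)-K_t(Q_z)=\frac1t\ln\frac{\theta\int e^{tu}dP'(u)+(1-\theta)\cosh tz}{\theta\int e^{tu}dP(u)+(1-\theta)\cosh tz}\to0\quad\text{as }z\to\infty.$$

For $t=\pm\infty$, the difference is 0 for large $z$. All these differences are bounded by the diameter of the union of the supports of $P$ and $P'$. By dominated convergence, (15) becomes

$$\varphi(P)+\beta\theta\,m(P)\le\varphi(P')+\beta\theta\,m(P')+B''.$$

By part 1, $\varphi+\beta\theta m=\int K_t\,d\mu$ for some $\mu\ge0$.

Since $m(Q)-\theta\,m(P)=(1-\theta)\,m(W)$, the sum $\varphi(P)+\psi(Q)$ has the form (4) with $\gamma=\beta(1-\theta)$. Condition (N), applied to large sure benefits, gives the normalization. Together with the Lemma, this proves the last statement of Theorem 3. For $\varepsilon=0$, it shows that $C$ itself is a mixture operation.

**5.** Conversely, a mixture operation clearly satisfies (I), (M), and (N). It satisfies (A$_0$) because each $K_t$ is additive and $m(W)$ is linear in the benefits.

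For $a=0$ or $a=b$, uniqueness of the parameters follows from part 1. For $0<a<b$, write (4) as $h(P,Q)=\varphi(P)+\psi(Q)$ with

$$\varphi=\int K_t\,d\mu-\frac{\gamma\theta}{1-\theta}\,m,\qquad\psi=\int K_t\,d\nu+\frac\gamma{1-\theta}\,m.$$

For an admissible $y$, we have $h(x)=h(xy)-h(y)$, and both terms on the right are values of $C$. So $C$ determines $h$ on all of $\mathcal P^2$, and hence it determines $\varphi$ and $\psi$. By part 1, $\psi$ determines $\nu$ and $\gamma$, and then $\varphi$ determines $\mu$. This completes the proof of Theorem 3.

**6.** Finally, let $C$ satisfy (I) and (A$_\varepsilon$), and let (F) and (M) hold up to a bounded error. Since (F) implies (N), Theorem 3 applies. It remains to show that the resulting mixture operation equals $C^*$ when $a>0$.

Let $0<a<b$ and $0<p<a$. Take $P=\frac pa\delta_z+(1-\frac pa)\delta$ and $W=\delta$. By (F), the value (4) differs from $pz$ by an amount that is bounded in $z$. The ratios $K_t(P)/z$ and $K_t(Q)/z$ lie in $[0,1]$. As $z\to+\infty$, they tend to 1 for $t>0$ and to 0 for $t<0$. Hence

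$$\mu((0,\infty])+\nu((0,\infty])+\frac pa\,\mu(\{0\})=p\quad\text{for all }p\in(0,a).$$

So $\mu(\{0\})=a$, and neither measure has mass on $(0,\infty]$. Letting $z\to-\infty$ excludes mass on $[-\infty,0)$ in the same way. Thus $\gamma=1-a$, and (4) coincides with (7).

For $a=b=1$, the same argument with $Q=p\delta_z+(1-p)\delta$ shows that $\nu$ is concentrated at 0.

This proves the second statement of Theorem 2. Its case $\varepsilon=0$ is Theorem 1(c). ∎
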